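# NONPARAMETRIC BERNSTEIN–VON MISES THEOREM UNDER A TUNING PRIOR: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

> Shang and Cheng showed that, in general nonparametric regression under a tuning prior, the posterior is asymptotically Gaussian in total variation. We give a short, self-contained proof based on concavity, a second moment calculation and one explicit Gaussian integral. It uses no tests, entropy bounds, small ball estimates or preliminary contraction rates. The proof also removes the assumption of posterior consistency, replaces exponential moments by second moments, and gives a rate of approximation.

*AMS 2000 subject classifications:* Primary 62G20; secondary 62F15, 62G08.
*Keywords and phrases:* Bernstein–von Mises theorem, concavity, Gaussian process prior, smoothing spline.

## 1. Introduction

A Bernstein–von Mises (BvM) theorem reduces questions about credible sets to questions about a Gaussian measure. Shang and Cheng [9, Theorem 5.1] proved such a theorem, in total variation, for nonparametric regression with a concave log-likelihood and a prior tied to smoothing splines. Their proof passes through two successive contraction theorems. These rely on uniformly consistent tests, the Cameron–Martin theorem, a Gaussian correlation inequality, small ball estimates, an empirical process inequality and a functional Bahadur representation. The journal version [10], which treats exponential families, also proceeds through a contraction theorem and empirical processes.

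The main contribution of this paper is a direct proof. We compare the two *unnormalized* densities with respect to a fixed probability measure. On a ball around the smoothing spline estimate, their ratio is nearly one. Outside the ball, concavity bounds both by one exponentially small constant. Since the dominating measure has mass one, no tail integral has to be estimated. It remains to compare this constant with the normalizing constant, which is bounded below by a product of one-dimensional Gaussian integrals. The only probability inequality applied to the data is Markov's.

The ingredients have precedents. Extending a local quadratic approximation by concavity is the method of Hjort and Pollard [5]; see Brunel [2] for a recent finite-dimensional BvM theorem of this kind. Closest to our argument are the effective dimension bounds of Spokoiny and Panov [12], Spokoiny [11], and Katsevich and Spokoiny [8], which also control posterior tails by concavity. They use deviation bounds for Gaussian quadratic forms, and their target is the Laplace approximation at the posterior mode. To deduce the present theorem from them, one would still have to control the random Hessian and compare two different Gaussian measures. Bounding an empirical quadratic form through its eigenfunction expansion is a standard smoothing spline technique; see Gu [4, Chapter 9]. Lower bounds on the normalizing constant are basic to contraction theory [3], and integrals like ours replace prior ball probabilities in Zhang [13]. What we add is an arrangement of these ideas in which nothing else is needed.

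Section 2 describes the model and the prior. Section 3.1 states the main theorem and the three lemmas behind it. Section 3.2 gives a refinement, which the main proof does not use. Complete proofs follow the references.

## 2. Nonparametric Regression Model

Let $D_n=\{(Y_i,X_i)\}_{i=1}^n$ consist of iid copies of $(Y,X)$. The covariate $X$ has a density on $\mathbb I=[0,1]$ bounded away from zero and infinity. Under the parameter $f$, the conditional log-density of $Y$ given $X=x$ is $\ell(y;f(x))$. The data are generated by some $f_0$ in the Sobolev space $H^m(\mathbb I)$, where $m>1/2$. The symbols $E$ and $O_P$ refer to this law. With dots denoting derivatives in the second argument, put
$$
\epsilon=\dot\ell(Y;f_0(X)),\qquad U=\ddot\ell(Y;f_0(X)),\qquad L=\sup_{|a-f_0(X)|\le1}|\dddot\ell(Y;a)| .
$$

**Assumption A1.** There are positive constants $C_1,C_2$ such that the following hold.

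(a) $\ell(y;\cdot)$ is concave and three times continuously differentiable, and $E(U^2+L^2\mid X)\le C_1$ a.s.

(b) $B(X):=-E(U\mid X)$ satisfies $C_2^{-1}\le B(X)\le C_2$ a.s.

(c) $E(\epsilon\mid X)=0$ and $E(\epsilon^2\mid X)=B(X)$ a.s.

This is weaker than Assumption A1 of [9], which requires exponential moments for the suprema of $|\ddot\ell|$ and $|\dddot\ell|$ over the whole real line.

Let $V(f,g)=E\{B(X)f(X)g(X)\}$ and $J(f,g)=\int_0^1f^{(m)}g^{(m)}$. Given a non-random tuning parameter $\lambda=h^{2m}>0$, we regard $H^m(\mathbb I)$ as a Hilbert space with inner product $\langle f,g\rangle=V(f,g)+\lambda J(f,g)$ and norm $\|\cdot\|$.

**Assumption A2.** There are uniformly bounded functions $\varphi_\nu\in H^m(\mathbb I)$ with
$$
V(\varphi_\mu,\varphi_\nu)=\delta_{\mu\nu},\qquad J(\varphi_\mu,\varphi_\nu)=\rho_\nu\delta_{\mu\nu},
$$
where $\rho_\nu=0$ for $\nu\le m$ and $\rho_\nu\asymp\nu^{2m}$ for $\nu>m$. Every $f\in H^m(\mathbb I)$ is the $\|\cdot\|$-convergent sum $\sum_\nu f_\nu\varphi_\nu$, where $f_\nu=V(f,\varphi_\nu)$.

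Write $w_\nu=1+\lambda\rho_\nu$. Then $\|f\|^2=\sum_\nu w_\nu f_\nu^2$, and the functions $e_\nu=w_\nu^{-1/2}\varphi_\nu$ form an orthonormal basis.

We next describe the prior. As in [9], fix $\beta\in(1,2m+1)$, and put $\alpha=2m+\beta$. Let $s_\nu$ be fixed positive constants for $\nu\le m$, and let $s_\nu=\rho_\nu^{-\alpha/(2m)}$ for $\nu>m$. Thus $s_\nu\asymp\nu^{-\alpha}$. Under the base measure $\Pi$, the coefficients $f_\nu$ are independent $N(0,s_\nu)$. Under the *tuning prior* $\Pi_\lambda$, they are independent $N(0,(s_\nu^{-1}+n\lambda\rho_\nu)^{-1})$. Both are Borel probability measures on $H^m(\mathbb I)$, because $\sum_\nu(1+\rho_\nu)s_\nu<\infty$.

Suppose that $a_\nu\ge0$ and that $\sum_\nu a_\nu(f_\nu-b_\nu)^2$ is finite $\Pi$-a.s. Under the probability measure proportional to
$$
\exp\Big\{-\tfrac12\sum_\nu a_\nu(f_\nu-b_\nu)^2\Big\}\,d\Pi(f),\tag{2.1}
$$
the $f_\nu$ are independent normal variables with variances $(s_\nu^{-1}+a_\nu)^{-1}$, and they are centered if all $b_\nu=0$. To see this, integrate out all but finitely many coordinates and complete the square. In particular, $d\Pi_\lambda\propto e^{-n\lambda J(f,f)/2}d\Pi$. The posterior under $\Pi_\lambda$ is therefore
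$$
dP(f\mid D_n)\propto e^{n\ell_{n,\lambda}(f)}d\Pi(f),\qquad
\ell_{n,\lambda}(f)=\frac1n\sum_{i=1}^n\ell(Y_i;f(X_i))-\frac\lambda2J(f,f).
$$

The smoothness requirement on $f_0=\sum_\nu f_\nu^0\varphi_\nu$ is
$$
\textbf{Condition (S):}\qquad \sum_\nu\nu^{\alpha-1}|f^0_\nu|^2<\infty .
$$
Finally, define
$$
\tilde r_n=(nh)^{-1/2}+h^{(\alpha-1)/2},\qquad \delta_n=h^{-1/2}\tilde r_n .
$$
Constants denoted by $C$ or implied by $\lesssim$ do not depend on $n$, $h$ or $\nu$.

## 3. Nonparametric Bernstein–von Mises Theorem

### 3.1. Main Theorem

The smoothing spline estimate $\hat f_{n,\lambda}$ is the maximizer of $\ell_{n,\lambda}$. The approximating measure is
$$
dP_0(f)\propto\exp\Big(-\frac n2\|f-\hat f_{n,\lambda}\|^2\Big)d\Pi(f).
$$
It has the form (2.1) and hence is Gaussian. We write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, the supremum being over measurable sets.

**Theorem 3.1.** (Nonparametric BvM theorem) *Let Assumptions A1, A2 and Condition (S) hold. Suppose that $h\to0$ and $n\tilde r_n^2\delta_n\to0$. Then $\hat f_{n,\lambda}$ exists and is unique with probability tending to one, and*
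$$
d_{TV}\big(P(\cdot\mid D_n),P_0\big)=O_P(n\tilde r_n^2\delta_n)=o_P(1).
$$

For the rate-optimal choice $h\asymp n^{-1/\alpha}$, the bound is of order $n^{2/\alpha-1/2}$, so $2m+\beta>4$ suffices. The conditions of [9] were verified there for $m>1+\sqrt3/2$ and $1<\beta<m+1/2$.

**Remark 3.1.** Theorem 3.1 contains Theorem 5.1 of [9]. Besides its model assumptions and Condition (S), that theorem assumes posterior consistency in the supremum norm, seven rate conditions including $h\to0$, and
$$
n\tilde r_n^2(b_{n1}+b_{n2})\to0,\tag{3.1}
$$
where
$$
\begin{aligned}
b_{n1}&=n^{-1/2}\tilde r_nh^{-\frac{8m-1}{4m}}(\log\log n)^{1/2}\log n+h^{-1/2}\tilde r_n\log n,\\
b_{n2}&=n^{-1/2}h^{-\frac{6m-1}{4m}}(\log\log n)^{1/2}\log n .
\end{aligned}
$$
Since $b_{n1}\ge\delta_n$ for $n\ge3$, our rate condition follows from (3.1).

We quote (3.1) as it is used in the proofs in [9, Sections S.5–S.6]; up to logarithms it is also the condition in [10, Remark 3.1]. In our copy of [9], the main text shows the factor $n\tilde r_n^2$ as "$m^2$", which we treat as a misprint. It also shows $n^{-1/2}$ for $h^{-1/2}$ in the last term of $b_{n1}$, and the power $h^{-2}$ in $b_{n2}$. Theorem 3.5 below covers (3.1) with those versions of $b_{n1}$ and $b_{n2}$ as well.

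The proof has three parts. The first is deterministic, the second concerns only the data, and the third concerns only the prior.

**Lemma 3.2.** (Comparison by concavity) *Let $F$ be a concave, twice continuously Fréchet differentiable function on a separable Hilbert space, and let $\Pi$ be any Borel probability measure on that space. Suppose that, for some point $f_0$, some $t>0$ and some $\delta\in[0,1/2]$,*
$$
\|DF(f_0)\|<\frac t{16},\qquad
\sup_{\|f-f_0\|\le2t}\ \sup_{\|g\|=1}\big|D^2F(f)[g,g]+1\big|\le\delta .\tag{3.2}
$$
*Then $F$ has a unique maximizer $\hat f$, and $\|\hat f-f_0\|\le t/4$. The probability measures $dP\propto e^{nF}d\Pi$ and $dP_0\propto e^{-n\|f-\hat f\|^2/2}d\Pi$ satisfy*
$$
d_{TV}(P,P_0)\le e^{n\delta t^2/2}-1+\frac{e^{-nt^2/8}}{\Lambda},
\qquad\text{where }\ \Lambda=\int e^{-n\|f-f_0\|^2}d\Pi(f).
$$

**Lemma 3.3.** (Score and Hessian) *Let Assumptions A1, A2 and Condition (S) hold, and let $h\to0$ and $\delta_n\to0$. Then $\|D\ell_{n,\lambda}(f_0)\|=O_P(\tilde r_n)$ and, for every fixed $M>0$,*
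$$
\sup_{\|f-f_0\|\le M\tilde r_n}\ \sup_{\|g\|=1}\big|D^2\ell_{n,\lambda}(f)[g,g]+1\big|=O_P(\delta_n).
$$

**Lemma 3.4.** (A Gaussian integral) *Let Assumption A2 and Condition (S) hold, and let $\Pi$ be the base measure of Section 2. There is a constant $C_3$ such that $\Lambda\ge\exp(-C_3n\tilde r_n^2)$ for all $n\ge1$ and $0<h\le1$.*

Theorem 3.1 follows by taking $t$ to be a large multiple of $\tilde r_n$ and $\delta$ a large multiple of $\delta_n$.

**Remark 3.2.** The same proof gives Theorem 3.2 of the journal version [10], with $\psi=\beta-1$ in its notation. There $U$ and $L$ are bounded. The penalty has $\rho_1,\dots,\rho_m$ replaced by one, which does not affect Lemma 3.3. The base measure may be non-Gaussian, but it is assumed to satisfy $\Pi(\|f-f_0\|\le u)\ge c_1\exp(-c_0u^{-2/(\alpha-1)})$ for $u\ge h^{(\alpha-1)/2}$. Since $\tilde r_n^{-2/(\alpha-1)}\le h^{-1}\le n\tilde r_n^2$, taking $u=\tilde r_n$ gives $\Lambda\ge c_1e^{-(1+c_0)n\tilde r_n^2}$, which replaces Lemma 3.4. Finally, the conditions there imply $h\asymp n^{-a}$ with $2/(3\alpha-4)<a<1/4$, and hence $n\tilde r_n^2\delta_n\to0$.

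### 3.2. A Wider Range of Tuning Parameters

Lemma 3.2 uses only the size of the Taylor remainder. For the Gaussian prior one can use its gradient instead. This idea comes from work on the Laplace approximation [6, 7, 8]. Here it requires one additional standard tool, the Gaussian concentration inequality.

**Theorem 3.5.** (A sharper rate) *Let Assumptions A1, A2 and Condition (S) hold. If $h\to0$ and $\sqrt n\,\tilde r_n\delta_n\to0$, then*
$$
d_{TV}\big(P(\cdot\mid D_n),P_0\big)=O_P(\sqrt n\,\tilde r_n\delta_n).
$$

For $h\asymp n^{-1/\alpha}$ the bound is of order $n^{3/(2\alpha)-1/2}$. It tends to zero for every $m\ge1$ and every $\beta\in(1,2m+1)$. Both versions of $b_{n2}$ in Remark 3.1 eventually exceed $(nh)^{-1/2}$, so $n\tilde r_n^2b_{n2}\to0$ alone implies $\sqrt n\,\tilde r_n\delta_n\to0$.

# SUPPLEMENT

Section S.1 contains the entire proof of the main theorem. Section S.2 proves the refinement.

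## S.1. Proofs in Section 3.1

**Proof of Lemma 3.2.** If $f$ and $f+g$ both lie within distance $2t$ of $f_0$, Taylor's formula and (3.2) give
$$
\big|F(f+g)-F(f)-DF(f)g+\tfrac12\|g\|^2\big|\le\tfrac\delta2\|g\|^2 .\tag{S.1}
$$
By concavity, $F(f+ug)-F(f)\le u\{F(f+g)-F(f)\}$ for $u\ge1$. So a negative increment of $F$ can only decrease further along the same ray. We use this twice.

First take $f=f_0$ and $\|g\|=t/4$. Then (S.1) gives $F(f_0+g)-F(f_0)<t^2/64-t^2/64=0$. Hence $F<F(f_0)$ outside the closed ball of radius $t/4$ about $f_0$. This ball is weakly compact, and a continuous concave function is weakly upper semicontinuous. Therefore $F$ attains its global maximum at a point $\hat f$ of the ball, and $DF(\hat f)=0$. By (S.1) with $f=\hat f$, there is no other maximizer.

Now put
$$
p(f)=e^{n\{F(f)-F(\hat f)\}},\qquad q(f)=e^{-n\|f-\hat f\|^2/2}.
$$
For $\|f-\hat f\|\le t$, (S.1) gives $|\log(p/q)|\le n\delta t^2/2$. In particular, $p\le e^{-nt^2/4}$ on the sphere $\|f-\hat f\|=t$. By concavity the same bound holds outside the sphere, where it also holds for $q$. Consequently, on the whole space,
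$$
|p-q|\le(e^{n\delta t^2/2}-1)\,q+e^{-nt^2/4}.\tag{S.2}
$$
Let $Z_p=\int p\,d\Pi$ and $Z_q=\int q\,d\Pi$; both lie in $(0,1]$. Since $\frac12\|f-\hat f\|^2\le\|f-f_0\|^2+t^2/16$, we have $Z_q\ge e^{-nt^2/16}\Lambda$. Moreover,
$$
d_{TV}(P,P_0)=\frac12\int\Big|\frac p{Z_p}-\frac q{Z_q}\Big|d\Pi
\le\frac{\int|p-q|\,d\Pi+|Z_p-Z_q|}{2Z_q}
\le\frac{\int|p-q|\,d\Pi}{Z_q}.\tag{S.3}
$$
Inserting (S.2), and using that $\Pi$ has mass one, proves the lemma. $\square$

**Proof of Lemma 3.3.** Let $\mathbb P_n$ denote the sample average. Assumption A2 gives, for $h\le1$,
$$
\sup_x\sum_\nu e_\nu(x)^2\lesssim\sum_\nu\frac1{1+(h\nu)^{2m}}\le\frac1h\int_0^\infty\frac{du}{1+u^{2m}}\lesssim\frac1h .\tag{S.4}
$$
By the Cauchy–Schwarz inequality, $\|g\|_{\sup}\lesssim h^{-1/2}\|g\|$. Thus point evaluations are continuous, and $\ell_{n,\lambda}$ is twice continuously Fréchet differentiable.

*The score.* Its coordinates are
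$$
D\ell_{n,\lambda}(f_0)e_\nu=\mathbb P_n\{\epsilon e_\nu(X)\}-\lambda\rho_\nu w_\nu^{-1/2}f_\nu^0 .
$$
The first term is centered. Put $\gamma=(\alpha-1)/(2m)\in[1,2]$, so that $x^2/(1+x)\le x^\gamma$ for $x\ge0$. By Assumption A1, (S.4) and Condition (S),
$$
E\|D\ell_{n,\lambda}(f_0)\|^2\le\frac1nE\Big\{\epsilon^2\sum_\nu e_\nu(X)^2\Big\}+\sum_\nu(\lambda\rho_\nu)^\gamma|f_\nu^0|^2
\lesssim\frac1{nh}+h^{\alpha-1}\le\tilde r_n^2 .
$$
Markov's inequality gives the first claim.

*The Hessian.* For $T\in\{U,L\}$, define
$$
\Delta_T^2=\sum_{\mu,\nu}\big[(\mathbb P_n-E)\{Te_\mu(X)e_\nu(X)\}\big]^2 .
$$
Summing variances and using (S.4),
$$
E\Delta_T^2\le\frac1nE\Big\{T^2\Big(\sum_\nu e_\nu(X)^2\Big)^2\Big\}\lesssim\frac1{nh^2}\le\delta_n^2 .
$$
Hence $\Delta_T=O_P(\delta_n)$. Let $\|g\|=1$. The expansion of $g$ in the basis $(e_\nu)$ converges uniformly, so the Cauchy–Schwarz inequality gives $|(\mathbb P_n-E)\{Tg(X)^2\}|\le\Delta_T$. Also, $E\{Lg(X)^2\}\le C_1^{1/2}C_2V(g,g)\le C$.

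Since $1=\|g\|^2=-E\{Ug(X)^2\}+\lambda J(g,g)$, the penalty cancels in the identity
$$
D^2\ell_{n,\lambda}(f)[g,g]+1=(\mathbb P_n-E)\{Ug(X)^2\}+\mathbb P_n\big[\{\ddot\ell(Y;f(X))-U\}g(X)^2\big].
$$
If $\|f-f_0\|\le M\tilde r_n$, then $\|f-f_0\|_{\sup}\le CM\delta_n\le1$ for large $n$, and so $|\ddot\ell(Y;f(X))-U|\le CM\delta_nL$. The right side of the identity is then bounded in absolute value by
$$
\Delta_U+CM\delta_n(C+\Delta_L)=O_P(\delta_n).
$$
This bound depends on neither $f$ nor $g$. $\square$

**Proof of Lemma 3.4.** For $\xi\sim N(0,s)$ and $a\ge0$, the mean of $e^{-a(\xi-b)^2}$ is $(1+2as)^{-1/2}\exp\{-ab^2/(1+2as)\}$. By independence and bounded convergence,
$$
-\log\Lambda=\sum_\nu A_\nu,\qquad A_\nu=\frac12\log(1+2nw_\nu s_\nu)+\frac{nw_\nu|f_\nu^0|^2}{1+2nw_\nu s_\nu}.
$$

If $\nu\le1/h$, then $w_\nu\lesssim1$, so $1+2nw_\nu s_\nu\le(1+Cnh^\alpha)(h\nu)^{-\alpha}$. The second term of $A_\nu$ is at most $|f_\nu^0|^2/(2s_\nu)$. Hence
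$$
A_\nu\lesssim nh^\alpha+\log\frac1{h\nu}+h^{-1}\nu^{\alpha-1}|f_\nu^0|^2 .
$$
We have $h\sum_{\nu\le1/h}\log\{1/(h\nu)\}\le\int_0^1\log(1/u)\,du=1$. By Condition (S), these terms therefore contribute $O(nh^{\alpha-1}+h^{-1})$.

If $\nu>1/h$, then $w_\nu\lesssim(h\nu)^{2m}\le(h\nu)^{\alpha-1}$. Hence
$$
A_\nu\le nw_\nu(s_\nu+|f_\nu^0|^2)\lesssim nh^{2m}\nu^{-\beta}+nh^{\alpha-1}\nu^{\alpha-1}|f_\nu^0|^2 .
$$
Since $\beta>1$, these terms contribute $O(nh^{\alpha-1})$. The lemma follows from $h^{-1}+nh^{\alpha-1}\le n\tilde r_n^2$. $\square$

**Proof of Theorem 3.1.** Considering the cases $h\le n^{-1/\alpha}$ and $h>n^{-1/\alpha}$ shows that
$$
n\tilde r_n^2\ge h^{-1}+nh^{\alpha-1}\ge n^{1/\alpha}.\tag{S.5}
$$
In particular $\delta_n\to0$, so Lemma 3.3 applies. The function $F=\ell_{n,\lambda}$ is concave by Assumption A1.

Fix $\varepsilon>0$. By Lemma 3.3, we can choose first $M$ with $M^2/8\ge C_3+1$, and then $M'$, so that (3.2) holds with
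$$
t=M\tilde r_n,\qquad\delta=M'\delta_n
$$
on an event of probability at least $1-\varepsilon$, for all large $n$. Eventually $\delta\le1/2$. On this event, Lemmas 3.2 and 3.4 show that $\hat f_{n,\lambda}$ exists and is unique, and that
$$
d_{TV}\big(P(\cdot\mid D_n),P_0\big)\le\exp\big(\tfrac12M'M^2n\tilde r_n^2\delta_n\big)-1+e^{-n\tilde r_n^2}.
$$
By (S.5), the last term is $o(n^{-1/2})$, whereas $\delta_n\ge n^{-1/2}$ for $h\le1$. The right side is therefore $O(n\tilde r_n^2\delta_n)$. $\square$

## S.2. Proofs in Section 3.2

We use the Gaussian concentration inequality [1, Theorem 5.5]: if $\xi$ is standard normal in $\mathbb R^N$ and $G:\mathbb R^N\to\mathbb R$ is $\theta$-Lipschitz, then
$$
\mathbb E\exp[u\{G(\xi)-\mathbb EG(\xi)\}]\le e^{u^2\theta^2/2}\qquad\text{for all }u\in\mathbb R.
$$

**Proof of Theorem 3.5.** By (S.5), we again have $\delta_n\to0$. Choose $t$, $\delta$ and the event as in the proof of Theorem 3.1, with $n$ so large that $\delta\le1/8$. Keep the notation of the proof of Lemma 3.2.

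Let $R=\log(p/q)$ and $\mathbb B=\{f:\|f-\hat f\|\le t\}$. We have $DR(\hat f)=0$, and by (3.2) the symmetric form $D^2R$ has norm at most $n\delta$ on $\mathbb B$. So on $\mathbb B$ the function $R$ is $n\delta t$-Lipschitz and satisfies $|R|\le nt^2/16$. Let $\bar R$ be the composition of $R$ with the nearest point projection onto $\mathbb B$. It has both properties on the whole space. Put $c=\int\bar R\,dP_0$, so that $|c|\le nt^2/16$.

By (2.1), the coordinates $\langle f,e_\nu\rangle$ are independent and normal under $P_0$, with variances $w_\nu/(s_\nu^{-1}+nw_\nu)\le1/n$. Apply the concentration inequality, with $u=2$ and $\theta=\sqrt n\,\delta t$, to $\bar R(\sum_{\nu\le N}\langle f,e_\nu\rangle e_\nu)$. Letting $N\to\infty$ by bounded convergence gives $\int e^{2(\bar R-c)}dP_0\le e^{2\theta^2}$. Jensen's inequality gives $\int e^{\bar R-c}dP_0\ge1$. Hence
$$
\int(e^{\bar R-c}-1)^2dP_0\le e^{2\theta^2}-1 .
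$$
Treating $\mathbb B$ and its complement separately, as for (S.2), we obtain
$$
|e^{-c}p-q|\le|e^{\bar R-c}-1|\,q+e^{-3nt^2/16}.
$$
Replacing $p$ by $e^{-c}p$ does not change the posterior. Thus (S.3), the Cauchy–Schwarz inequality and $Z_q\ge e^{-nt^2/16}\Lambda$ yield
$$
d_{TV}\big(P(\cdot\mid D_n),P_0\big)\le(e^{2\theta^2}-1)^{1/2}+\frac{e^{-nt^2/8}}\Lambda .
$$
Here $\theta=MM'\sqrt n\,\tilde r_n\delta_n\to0$. As before, the last term is at most $e^{-n\tilde r_n^2}=o(\delta_n)$. The right side is therefore $O(\sqrt n\,\tilde r_n\delta_n)$. $\square$
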